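# ROBUST PRINCIPAL COMPONENTS WITH MINIMAX BIAS NEAR THE BREAKDOWN POINT

Claude

*Autonomous unpublished manuscript*

## Abstract

Patak (1990) proposed an orthogonal equivariant, Fisher consistent estimate of scatter with breakdown point (BP) $([n/2]-p)/n$, and left open the BP of its principal directions. We construct an estimate with BP $[n/2]/n$ and bound the asymptotic bias of its shape and of all its directions. The central model is unimodal elliptical, with unknown center and radial law, in any dimension $p\ge2$.

At contamination level $\epsilon<1/2$, no estimate can guarantee a distortion of axis ratios below $\rho=\tan\{\pi/(4(1-\epsilon))\}$. Without knowing $\epsilon$, ours guarantees $\min(\rho^2,4\rho)$ at every level, and exactly $\rho$ for $0.495\le\epsilon<1/2$. In the latter range it also has the smallest possible bias for all principal subspaces at once. If two adjacent eigenvalues have ratio $r^2$ with $r>64$, the corresponding direction BP is $1-\pi/(4\arctan r)$, the highest possible for an orthogonal equivariant scatter matrix. A version tuned to $\epsilon$ guarantees $\rho+4$ at every level. We give no efficient algorithm.

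## 1 Introduction

This paper studies how far outliers can move the size and the direction of the principal components (PC's) of a robust scatter matrix. A BP of 1/2 keeps the eigenvalues away from zero and infinity. It does not say how large the bias is, and it does not prevent the eigenvectors from turning through a right angle.

Li and Chen (1985) obtained robust PC's by projection pursuit; see also Croux and Ruiz-Gazen (2005). Patak (1990) showed that the BP of such directions depends on the ratio $r^2$ of adjacent eigenvalues. For the S-estimate with maximal scale BP he reports about 23% at $r=2$ and 40% at $r=10$. Zamar (1992) found the best value among M-estimates of orthogonal regression.

Patak also proposed a reweighted scatter matrix, and his Theorem 3 gives its BP as $([n/2]-p)/n$. Raymaekers and Rousseeuw (2019) reach $[(n-p+1)/2]/n$ with orthogonal equivariant estimates. This is the affine equivariant bound of Davies (1987).

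Regarding the amount of bias, Maronna, Stahel and Yohai (1992) used projections to obtain bounds free of the dimension. Adrover (1998) showed that Tyler's estimate is minimax among M-estimates when the center is known. The depth estimate of Chen, Gao and Ren (2018) has the optimal rate for small contamination, but its BP is 1/3 (Adrover and Ruiz, 2025).

For arbitrary estimates, the standard lower bound is the two-point argument of Huber (1964) and He and Simpson (1993). Minimum distance estimates come within a constant factor of it (Donoho and Liu, 1988; He and Simpson, 1993). In our problem that reasoning doubles the logarithm of the bias, leaving a gap between $\rho$ and $\rho^2$ which is unbounded as $\epsilon\to1/2$. We reduce the gap to a constant at every level and remove it for $\epsilon\ge0.495$, as Table 1 illustrates.

Table 1: Bounds for the maximum distortion of axis ratios.

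| $\epsilon$ | Lower bound $\rho$ | $\rho^2$ | Theorem 2 | Theorem 5(a), $\epsilon$ given |
|---|---|---|---|---|
| 0.25 | 1.73 | 3.00 | 3.00 | 3.00 |
| 0.40 | 3.73 | 13.93 | 13.93 | 7.73 |
| 0.45 | 6.96 | 48.37 | 27.82 | 10.96 |
| 0.495 | 64.29 | 4134 | 64.29 | 68.29 |

The improvement comes from comparing three models at a time. If two very different models both explain more than half of the data, every other such model must be close to one of them. We show that the spread of these two clusters uses up probability, which forces the clusters toward each other by more than their own width.

The paper is arranged as follows. Section 2 fixes the definitions and Section 3 derives the lower bounds. Section 4 contains the inequalities for two and three models. In Section 5 we define the estimate and prove its properties. Section 6 treats estimates built for one level or one quantity.

## 2 Basic Concepts

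### 2.1 Model and Shape Distance

Let $\mathcal S$ be the set of positive definite $p\times p$ matrices with determinant one, $p\ge2$. A *component* is a function

$$f(\mathbf x)=g\big((\mathbf x-\mu)^T\Sigma^{-1}(\mathbf x-\mu)\big),\qquad \Sigma\in\mathcal S,$$

where $g\ge0$ is nonincreasing and the *mass* $w=\int f$ is positive and finite. We call $\Sigma$ its *shape*.

The central model $P$ is any distribution whose density is a component. None of $\mu$, $\Sigma$ and $g$ is known, and no moments are assumed. The observed distribution is

$$F=(1-\epsilon)P+\epsilon H,\qquad H\text{ arbitrary}. \tag{1}$$

We compare positive definite matrices by

$$d(\Sigma,S)=\frac12\log\max_{\mathbf u,\mathbf v\ne0}\frac{(\mathbf u^T\Sigma\mathbf u)(\mathbf v^TS\mathbf v)}{(\mathbf u^TS\mathbf u)(\mathbf v^T\Sigma\mathbf v)} . \tag{2}$$

Thus $e^{d}$ is the ratio of the longest to the shortest axis of one ellipsoid, in coordinates where the other is a ball. On $\mathcal S$, $d$ is half of Hilbert's projective metric. It is invariant under linear changes of coordinates, and its closed balls are compact.

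The matrix $S_t=S_0^{1/2}(S_0^{-1/2}S_1S_0^{-1/2})^tS_0^{1/2}$, $0\le t\le1$, satisfies

$$d(S_0,S_t)=t\,d(S_0,S_1),\qquad d(S_t,S_1)=(1-t)\,d(S_0,S_1), \tag{3}$$

$$d(\Sigma,S_t)\le(1-t)\,d(\Sigma,S_0)+t\,d(\Sigma,S_1). \tag{4}$$

Inequality (4) holds because this weighted geometric mean is monotone and homogeneous in each argument (Bhatia, 2007).

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues and put $r_k=\sqrt{\lambda_k/\lambda_{k+1}}$. By the Courant–Fischer theorem,

$$\left|\frac12\log\frac{\lambda_i(\Sigma)}{\lambda_j(\Sigma)}-\frac12\log\frac{\lambda_i(S)}{\lambda_j(S)}\right|\le d(\Sigma,S). \tag{5}$$

### 2.2 Maximum Bias and Breakdown Point

The *shape bias* of a scatter functional $T$ is

$$B(T,\epsilon,P)=\sup_F e^{d(T(F),\Sigma)},$$

where $F$ ranges over (1).

If $r_k(\Sigma)>1$, let $L_k(\Sigma)$ be the span of the first $k$ eigenvectors. The *direction bias* $\Theta_k(T,\epsilon,P)$ is the supremum over (1) of the largest principal angle between $L_k(T(F))$ and $L_k(\Sigma)$. This angle is a metric on $k$-dimensional subspaces. When $T(F)$ has tied eigenvalues, the supremum includes every possible choice of eigenvectors.

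The BP of the $k$th subspace is $\sup\{\epsilon:\Theta_k<\pi/2\}$. The BP of a single eigenvector is defined in the same way, as in Patak (1990). The finite sample BP is the smallest fraction of the observations whose replacement can carry an eigenvalue to zero or infinity.

We call $T$ *orthogonal equivariant* if the map $\mathbf x\mapsto Q\mathbf x+\mathbf c$ changes $T$ into $QTQ^T$ for every orthogonal $Q$. It is *affine equivariant* if this holds, up to a scalar factor, for every nonsingular $Q$.

### 2.3 Notation

Put

$$b(t)=\frac2\pi\arctan e^{-t},\qquad a(t)=1-b(t),\qquad a'(t)=\frac1{\pi\cosh t}.$$

The function $a$ is concave on $[0,\infty)$, and both $b(t)$ and $a'(t)$ are at most $(2/\pi)e^{-t}$. For $0\le\epsilon<1/2$ and $1\le\rho<r$, put

$$\rho(\epsilon)=\tan\frac{\pi}{4(1-\epsilon)},\qquad \epsilon^*(r)=1-\frac{\pi}{4\arctan r},\qquad \beta(\rho,r)=\frac12\arcsin\frac{\rho-1/\rho}{r-1/r}.$$

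The first two functions are inverse to each other, and $2(1-\epsilon)\,a(\log\rho(\epsilon))=1$.

## 3 Direction Bias and Lower Bounds

Take two $2\times2$ positive definite matrices with axis ratios $e^{s}$ and $e^{t}$, whose major axes form an angle $\theta$. Normalizing the determinants and computing $\frac12\mathrm{tr}(S^{-1}\Sigma)$ gives

$$\cosh d=\cosh s\cosh t-\sinh s\sinh t\cos2\theta. \tag{6}$$

This yields a multiplicative analog of the $\sin2\theta$ theorem of Davis and Kahan (1970).

**Lemma 1** *If $e^{d(\Sigma,S)}\le\rho<r_k(\Sigma)$, then $r_k(S)>1$ and the angle between $L_k(S)$ and $L_k(\Sigma)$ is at most $\beta(\rho,r_k(\Sigma))<\pi/4$.*

**Proof:** The first claim follows from (5). Suppose that the angle $\theta$ is positive. The two principal vectors belonging to $\theta$ span a plane that is invariant under the projections onto both subspaces.

Restrict the quadratic forms $\Sigma$ and $S$ to this plane, which does not increase $d$. The major axes of the restrictions are the two principal vectors. Their axis ratios are $e^s\ge r_k(\Sigma)$ and $e^t>1$.

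If $\theta\ge\pi/4$, then (6) gives $d\ge s$, a contradiction. Hence $\theta<\pi/4$. Minimizing (6) over $t$ gives $\cosh^2d\ge1+\sinh^2s\,\sin^22\theta$, which proves the bound.

**Lemma 2** *Let $\epsilon<1/2$ and $\rho=\rho(\epsilon)$. Let $T$ be any functional and $P$ any central model.*

*(a) $B(T,\epsilon,P')\ge\rho$ for some affine image $P'$ of $P$. If $T$ is affine equivariant, this holds at $P$.*

*(b) If $\rho<r_k$, then $\Theta_k(T,\epsilon,P')\ge\beta(\rho,r_k)$ for some rotation $P'$ of $P$. If $T$ is orthogonal equivariant, this holds at $P$.*

*(c) If $\rho\ge r_k>1$ and $T$ is an orthogonal equivariant scatter functional, then $\Theta_k(T,\epsilon,P)=\pi/2$. The $k$th and $(k+1)$th eigenvectors also break down.*

**Proof:** Let $P_+$ and $P_-$ have the same $\mu$ and $g$. Suppose that $\Sigma_-^{-1}\Sigma_+$ has eigenvalues $\rho^2,\rho^{-2},1,\dots,1$. In suitable coordinates the two shapes are proportional to $\mathrm{diag}(\rho^2,1,1,\dots,1)$ and $\mathrm{diag}(1,\rho^2,1,\dots,1)$.

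The densities satisfy $f_+\ge f_-$ where $|x_1|>|x_2|$, and $f_+\le f_-$ elsewhere. Hence

$$\int\max(f_+,f_-)=2a(\log\rho)=\frac1{1-\epsilon}.$$

The distribution $F$ with density $(1-\epsilon)\max(f_+,f_-)$ therefore has the form (1) for both models. Since $d(\Sigma_+,\Sigma_-)=2\log\rho$, the triangle inequality gives (a).

For (b), rotate $P$ by $\pm\beta(\rho,r_k)$ in the plane of its $k$th and $(k+1)$th eigenvectors. By (6), the two shapes satisfy

$$\sinh(d/2)=\sinh(\log r_k)\sin2\beta=\sinh(\log\rho).$$

They thus form a pair of the above kind. Their $k$th subspaces are at angle $2\beta$, and (b) follows.

For (c), the neighborhoods (1) increase with $\epsilon$, so we may take $\rho=r_k$. Let $\mu=0$ and let $\Sigma$ be diagonal with ordered entries. Put $P_+=P$, and obtain $P_-$ by exchanging coordinates $k$ and $k+1$.

Now $F$ is invariant under this exchange and under all sign changes. So $T(F)$ is diagonal and commutes with the exchange. Some choice of $L_k(T(F))$ is spanned by coordinate vectors, and its image under the exchange is another valid choice. One of the two contains a coordinate vector orthogonal to $L_k(\Sigma)$. The same argument applies to the single eigenvectors.

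## 4 Overlap of Components

We write $|E|$ for volume. The shape of an ellipsoid is the shape of its indicator function. Empty ellipsoids are allowed and may be assigned any shape.

### 4.1 Pairwise Overlap

**Lemma 3** *Let $E_1,E_2$ be ellipsoids in $R^q$, $q\ge2$, with arbitrary centers and sizes, whose shapes are at distance $D$. If $s+t\le D$, then*

$$|E_1\cap E_2|\le b(s)|E_1|+b(t)|E_2| .$$

**Proof:** The intersection of translates of two symmetric convex sets is largest when their centers coincide (Anderson, 1955). We may therefore center both at zero.

Choose coordinates in which $E_2$ is a ball and the longest and shortest axes of $E_1$ are the first and last coordinate axes. The cone $\{|x_1|>e^t|x_q|\}$ contains a fraction $b(t)$ of $E_2$. Its complement contains a fraction $b(D-t)\le b(s)$ of $E_1$. Adding the two parts proves the lemma.

For components $f_i$ with masses $w_i$ and shapes $\Sigma_i$, write $d_{ij}=d(\Sigma_i,\Sigma_j)$ and $z_{ij}=e^{d_{ij}/2}$. Applying Lemma 3 to the level sets and integrating over the level gives

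$$\int\min(f_i,f_j)\le(w_i+w_j)\,b(d_{ij}/2). \tag{7}$$

Call a family of components *admissible* if every mass exceeds 1/2 and

$$\int\max(f_1,f_2,f_3)\le1$$

for any three members, not necessarily distinct. To a member $f$ of mass $w$ we attach $\rho_f=\rho(1-w)$ and the *radius* $R_f=\log\rho_f$. Thus $w\,a(R_f)=1/2$.

The heavier of two members has the smaller radius. Together with the concavity of $a$, this gives

$$1=w_1a(R_1)+w_2a(R_2)\le(w_1+w_2)\,a\Big(\frac{R_1+R_2}2\Big). \tag{8}$$

**Lemma 4** *In an admissible family the following hold.*

*(a) $d_{12}\le R_1+R_2$.*

*(b) $z_{12}\le2\rho_1$.*

*(c) Let $\xi\le\eta$ be the two smallest of $z_{12},z_{13},z_{23}$. If $\xi\eta\ge16$, then $\xi<1.5$ and $\log\xi\le4.4/\eta$.*

**Proof:** By (7) and admissibility, $(w_1+w_2)a(d_{12}/2)\le1$. Comparison with (8) proves (a).

For (b), put $\phi=\arctan(1/\rho_1)\le\pi/4$. The same inequality, with $w_2>1/2$, gives $b(d_{12}/2)\ge\phi/(\pi-\phi)$. The concave function $\phi\cot\phi$ is at least $1-\phi/\pi$ at both ends of $[0,\pi/4]$, and hence throughout. Therefore

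$$\frac{2}{\pi z_{12}}\ge b(d_{12}/2)\ge\frac{\tan\phi}{\pi}=\frac1{\pi\rho_1}.$$

For (c), write $b_{ij}=b(d_{ij}/2)$. Bonferroni's inequality and (7) give

$$1\ge w_1(1-b_{12}-b_{13})+w_2(1-b_{12}-b_{23})+w_3(1-b_{13}-b_{23}). \tag{9}$$

The brackets are nonnegative and the masses exceed 1/2. Hence $b_{12}+b_{13}+b_{23}\ge1/2$, and so

$$b(\log\xi)+2b(\log\eta)\ge1/2. \tag{10}$$

Since $3b(\log4)<0.47$, we have $\xi<4$. The function $b(x)+2b(\log16-x)$ is convex on $[\log1.5,\log4]$ and is below 0.494 at both ends. Thus (10) forces $\xi<1.5$.

With $x=\log\xi$, (10) also gives $x/(\pi\cosh x)\le4/(\pi\eta)$. As $\cosh x\le13/12$, the last claim follows.

### 4.2 The Cost of a Third Component

Inequality (9) counts the overlap with a distant component twice, which is too wasteful for an exact result. The next lemma avoids this loss.

**Lemma 5** *Let $f_1,f_2,f_3$ be components with masses above 1/2. Suppose that $\tau=d_{13}\le0.2$ and $y=(d_{12}-\tau)/2\ge\log40$. With $\bar w=(w_1+w_3)/2$,*

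$$\int\max(f_1,f_2,f_3)\ge(\bar w+w_2)\,a(y)+0.08\,\tau .$$

**Proof:** We first reduce the dimension to $q=\min(p,4)$. Take a $q\times p$ matrix $A$ of full rank whose row space contains maximizing vectors in (2) for both $d_{12}$ and $d_{13}$.

The image of $f_i$ under $\mathbf x\mapsto A\mathbf x$ is a component with the same mass and with shape proportional to $A\Sigma_iA^T$. Taking images does not increase the integral of the maximum, and it preserves $d_{12}$ and $d_{13}$. So we may work in $R^q$. By the triangle inequality, both $\Sigma_1$ and $\Sigma_3$ are at distance at least $2y$ from $\Sigma_2$ there.

Let $E_i$ be the level sets of the $f_i$ at a common positive level. Put $v=(|E_1|+|E_3|)/2$ and $\Delta=|E_1\triangle E_3|$. We claim that

$$|(E_1\cup E_3)\cap E_2|\le b(y)\,\big\{|E_2|+e^{3\tau}v+8\Delta\big\}. \tag{11}$$

There are two situations.

1. *The sets differ substantially: $\Delta\ge0.4v$.*

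   Apply Lemma 3 to $E_1$ and to $E_3$ separately, with $s=y-\log2.1$ and $t=y+\log2.1$. Concavity of the arctangent gives $b(s)\le2.1\,b(y)$. Also $b(t)\le b(y)/2$, because $\arctan x\ge x/1.05$ on $[0,1/40]$.

   The left side of (11) is thus at most $b(y)(|E_2|+4.2v)$. Since $4.2v\le v+8\Delta$, the claim holds.

2. *The sets are close: $\delta=\Delta/v<0.4$.*

   Let $E$ be the larger of $E_1,E_3$ and $E'$ the other, so that $v\le|E|\le(1+\delta/2)v$. Choose coordinates in which $E$ is the unit ball, and let $\mathbf m$ be the center of $E'$.

   If $\mathbf m\ne0$, the hyperplane through $\mathbf m$ orthogonal to $\mathbf m$ bisects $E'$. The volumes of $E$ on its two sides therefore differ by at most $\Delta$. This difference is the volume of a central slab of $E$ of half-width $\|\mathbf m\|$, which is at least $\min(\|\mathbf m\|,1)|E|$. Hence $\|\mathbf m\|\le\delta$.

   The semi-axes of $E'$ have product at most one and ratios at most $e^\tau$. None of them can exceed $e^{\tau(q-1)/q}$. Both sets thus lie in the ball with center $\mathbf m/2$ and radius $e^{\tau(q-1)/q}(1+\delta/2)$. Its volume is at most

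   $$e^{3\tau}(1+\delta/2)^5v\le e^{3\tau}(1+4\delta)v\le e^{3\tau}v+8\Delta .$$

   This ball has the shape of $E$. Lemma 3 with $s=t=y$ gives (11).

Now integrate over the level, and put $J=\int|f_1-f_3|$. Since $|E_1\cup E_3|=v+\Delta/2$, we obtain

$$\int\max(f_1,f_2,f_3)\ge(\bar w+w_2)a(y)+\big(\tfrac12-8b(y)\big)J-b(y)(e^{3\tau}-1)\bar w .$$

Here $b(y)\le0.016$ and $e^{3\tau}-1\le4.2\tau$. By (7),

$$J\ge2\bar w\,(1-2b(\tau/2))\ge\frac{2\bar w\tau}{\pi\cosh0.1}\ge0.63\,\bar w\tau .$$

The last two terms together are therefore at least $(0.372\times0.63-0.0672)\bar w\tau\ge0.08\tau$, as required.

### 4.3 A Common Shape

Define the continuous nondecreasing function

$$\kappa(\rho)=\min\{\rho^2,\ 4\rho,\ \max(\rho,64)\},\qquad\rho\ge1 .$$

Notice that $\kappa(\rho)\ge\rho$, with equality for $\rho\ge64$.

**Lemma 6** *For every admissible family there is an $S\in\mathcal S$ such that $e^{d(\Sigma_f,S)}\le\kappa(\rho_f)$ for all members $f$.*

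**Proof:** Closed balls are compact, so it suffices to treat a finite, nonempty family.

*Case 1: the heaviest member $f_1$ has $\rho_1\le4$.* Take $S=\Sigma_1$. Lemma 4(a) gives $e^{d(\Sigma_f,S)}\le\rho_1\rho_f\le\min(\rho_f^2,4\rho_f)$. Lemma 4(b) gives $e^{d(\Sigma_f,S)}\le4\rho_1^2\le64$.

From now on every $\rho_f$ exceeds 4. Let $f_A,f_B$ be two members whose shapes are at maximal distance. For a member $f$, let $\xi_f\le\eta_f$ be the numbers $z_{fA},z_{fB}$ in order.

*Case 2: $\xi_f\eta_f\le64$ for all $f$.* Let $S$ be the midpoint of $\Sigma_A$ and $\Sigma_B$. By (4), $e^{d(\Sigma_f,S)}\le\xi_f\eta_f\le64$. By Lemma 4(b) and (c),

$$\xi_f\eta_f\le\max(16,\,3\rho_f)\le4\rho_f\le\rho_f^2 .$$

*Case 3: $\xi_f\eta_f>64$ for some $f$.* We will find $S$ with $d(\Sigma_f,S)\le R_f$ for every member.

We first locate two clusters. For the member in question, Lemma 4(c) gives in turn $\eta_f>42$, $\xi_f<1.12$ and $\eta_f>57$. Hence $z_{AB}>57$.

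By the triangle inequality, every member has $\xi_f\eta_f>57$. Lemma 4(c) then gives $\eta_f>38$ and $\xi_f<1.123$. Assign each member to the nearer of $f_A$ and $f_B$. Members of different clusters have $z>57/1.123^2>45$.

Applying Lemma 4(c) to two members of one cluster and one of the other shows that distances within a cluster are at most $8.8/45<0.2$. By Lemma 4(b), every $\rho_f$ exceeds 22.

Let $f_1$ and $f_2$ be the heaviest members of the two clusters, and put

$$\sigma=\tfrac12(R_1+R_2-d_{12})\ge0,\qquad\sigma'=\min(\sigma,1).$$

The numbers $R_1-\sigma'$ and $R_2-\sigma'$ are positive, and their sum is at least $d_{12}$. By (3) there is an $S$ with

$$d(\Sigma_i,S)\le R_i-\sigma',\qquad i=1,2. \tag{12}$$

Let $f_3$ belong to the cluster of $f_1$, so that $R_3\ge R_1$. Put $\tau=d_{13}$ and $y=(d_{12}-\tau)/2$. Then $y\ge\log45-0.1>\log40$, and $(R_1+R_2)/2=y+\sigma+\tau/2$. Lemma 5, admissibility and (8) give

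$$0.08\,\tau\le\frac{w_1-w_3}2+(w_1+w_2)\big\{a(y+\sigma+\tau/2)-a(y)\big\}.$$

Since $a'(y)\le0.016$, the last term is at most $0.032(\sigma+\tau/2)$. For $R\ge\log22$, the derivative of the mass $1/(2a(R))$ is at most $2a'(R)\le0.06$ in absolute value. So the first term is at most $0.03(R_3-R_1)$.

It follows that $\tau\le\sigma+R_3-R_1$. As $\tau<1$, this remains true with $\sigma'$ in place of $\sigma$. By (12),

$$d(\Sigma_3,S)\le\tau+R_1-\sigma'\le R_3 .$$

The cluster of $f_2$ is treated in the same way, and the proof is complete.

## 5 Proposed Estimator

The shape functional $V(F)$ is obtained in three steps.

1. *Collect the components.* Let $\mathcal F$ consist of all components $f$ of mass above 1/2 such that $\int_Af\le F(A)$ for every Borel set $A$. Partitioning the space according to which of three members is largest shows that $\mathcal F$ is admissible. If it is empty, put $V(F)=I$.

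2. *Intersect the balls.* Let
$$\mathcal C=\{S\in\mathcal S:\ e^{d(\Sigma_f,S)}\le\kappa(\rho_f)\text{ for all }f\in\mathcal F\}.$$
This set is compact, and it is nonempty by Lemma 6.

3. *Take the center.* Under the Riemannian distance $\|\log(S^{-1/2}S'S^{-1/2})\|_{\rm Frob}$, the space $\mathcal S$ is a complete CAT(0) space whose geodesics are the curves $S_t$ (Bhatia, 2007). By (4), so is $\mathcal C$. Hence a unique point of $\mathcal C$ minimizes the largest Riemannian distance to the points of $\mathcal C$ (Bridson and Haefliger, 1999, Proposition II.2.7). This point is $V(F)$.

### 5.1 Properties of the Functional

**Theorem 1** *$V$ is orthogonal equivariant. It is affine equivariant on all distributions of the form (1) with $\epsilon<1/2$. It is Fisher consistent, that is, $V(P)=\Sigma$ at every central model.*

**Proof:** An affine map carries components to components of the same mass and preserves both distances. Each step therefore commutes with it when $\mathcal F$ is nonempty. This is so under (1), since $(1-\epsilon)$ times the density of $P$ belongs to $\mathcal F$. The default value $I$ is invariant under orthogonal maps.

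At $F=P$, the density of $P$ is a member with $\rho_f=1$. Thus $\mathcal C=\{\Sigma\}$.

**Theorem 2** *For every $p\ge2$, every unimodal elliptical $P$ and every $\epsilon<1/2$,*

$$\rho(\epsilon)\le B(V,\epsilon,P)\le\kappa(\rho(\epsilon)).$$

*In particular, for $0.495\le\epsilon<1/2$,*

$$B(V,\epsilon,P)=\inf_T\sup_{P'}B(T,\epsilon,P')=\tan\frac{\pi}{4(1-\epsilon)},$$

*where the infimum is over all functionals and the supremum is over all central models.*

**Proof:** Under (1), $\mathcal F$ has a member with shape $\Sigma$ and $\rho_f=\rho(\epsilon)$. Since $V(F)\in\mathcal C$, the upper bound follows. The lower bounds are Lemma 2(a). Finally, $\rho(0.495)=\cot(\pi/202)>64$.

The two models used in Lemma 2 share their center and radial law. So for $\epsilon\ge0.495$, knowing these would not reduce the minimax bias.

**Theorem 3** *Let $P$ be unimodal elliptical, and let $k$ be any index with $r_k>1$.*

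*(a) If $\epsilon<1/2$ and $\kappa(\rho(\epsilon))<r_k$, then $\Theta_k(V,\epsilon,P)\le\beta(\kappa(\rho(\epsilon)),r_k)$.*

*(b) If $0.495\le\epsilon<1/2$, then $\Theta_k(V,\epsilon,P)\le\Theta_k(T,\epsilon,P)$ for every orthogonal equivariant scatter functional $T$. If also $\epsilon<\epsilon^*(r_k)$, then*

$$\Theta_k(V,\epsilon,P)=\frac12\arcsin\left\{\frac{2\sqrt{\lambda_k\lambda_{k+1}}}{\lambda_k-\lambda_{k+1}}\,\tan\frac{\pi\epsilon}{2(1-\epsilon)}\right\},$$

*and this value is minimax among all functionals over the rotations of $P$.*

*(c) The BP of the $k$th subspace of $V$ is at least $\epsilon^*(\max(\sqrt{r_k},r_k/4))$. If $r_k>64$, it equals*

$$1-\frac{\pi}{4\arctan r_k},$$

*the highest value for an orthogonal equivariant scatter functional.*

*(d) Put $r_0=r_p=\infty$. If $r=\min(r_{i-1},r_i)>64$, the $i$th eigenvector of $V$ has BP $\epsilon^*(r)$, again the highest value in that class.*

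**Proof:** Part (a) combines Theorem 2 with Lemma 1. Part (b) follows from (a), Lemma 2(b) and (c), and the identity $\rho-1/\rho=2\tan\{\pi\epsilon/(2(1-\epsilon))\}$.

For (c), notice that $\kappa(\rho)<r_k$ whenever $\rho<\max(\sqrt{r_k},r_k/4)$. If $r_k>64$, the same holds whenever $\rho<r_k$. Lemma 2(c) gives the upper bound.

For (d), let $\epsilon<\epsilon^*(r)$ and put $\Theta_0=\Theta_p=0$. The estimated $i$th unit eigenvector has a projection of length at most $\sin\Theta_{i-1}$ on $L_{i-1}(\Sigma)$. Its projection on $L_i(\Sigma)^\perp$ has length at most $\sin\Theta_i$. Both angles are below $\pi/4$ by (a), so the squared sine of its error is at most $\sin^2\Theta_{i-1}+\sin^2\Theta_i<1$. Lemma 2(c) again gives the upper bound.

### 5.2 The Sample Version

An empirical distribution $F_n$ dominates no component. As in Yatracos (1985), we compare it with the candidates only on a class of sets rich enough to show which candidate is largest.

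Let $N=\lceil\log\log(n+2)\rceil$ and $\delta_n=n^{-1/3}$. Let $\mathcal A_n$ consist of all Boolean combinations of at most $3N$ ellipsoids. In step 1, use the components of mass above 1/2 that take at most $N$ positive values and satisfy

$$(1+3\delta_n)\int_Af\le F_n(A)+\delta_n\qquad\text{for all }A\in\mathcal A_n. \tag{13}$$

For three such components, the partition according to which is largest consists of three sets in $\mathcal A_n$. Adding (13) over these sets shows that the family is admissible, so steps 2 and 3 apply.

Call the result $V_n$, replacing it by $I$ if its condition number exceeds $n$. For the overall size we use the scale of Rousseeuw and Croux (1993). Let $h=[n/2]+1$, and let $q_n^2$ be the $\binom h2$th smallest of the numbers

$$(\mathbf x_i-\mathbf x_j)^TV_n^{-1}(\mathbf x_i-\mathbf x_j),\qquad i<j.$$

The scatter estimate is $\hat S_n=q_n^2V_n$.

**Theorem 4** *The estimate $\hat S_n$ is orthogonal and scale equivariant, and has the following properties.*

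*(a) At any $n\ge2$ distinct points, in any dimension, its BP is $[n/2]/n$.*

*(b) Fix $p$, a central model $P$ and $\epsilon<1/2$. Suppose that the sample contains the first $m=\lceil(1-\epsilon)n\rceil$ terms of an independent sequence from $P$, the other points being arbitrary. Then, almost surely,*

$$\limsup_{n\to\infty} e^{d(\hat S_n,\Sigma)}\le\kappa(\rho(\epsilon)),$$

*and the eigenvalues of $\hat S_n$ are eventually bounded away from zero and infinity. The bound of Theorem 3(a) holds in the same limiting sense.*

*(c) If $\epsilon=0$, then $\hat S_n\to K\Sigma$ almost surely, where $K>0$ depends only on $g$ and $p$.*

**Proof:** Equivariance is clear from the construction.

(a) The eigenvalues of $V_n$ lie in $[1/n,n]$, so it suffices to bound the $\binom h2$th smallest Euclidean distance. Replace $l\le[n/2]-1$ points. At least $h$ original points remain, which gives an upper bound.

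Let $t$ be less than half the smallest original distance. A new point is within $t$ of at most one original point. Hence at most $\binom l2+l<\binom h2$ distances are below $t$, which gives a lower bound. On the other hand, replacing $[n/2]$ points by copies of a remaining point makes $q_n=0$.

(b) Ellipsoids are sublevel sets of quadratic polynomials. The number of subsets of $n$ points cut out by $\mathcal A_n$ is therefore at most

$$2^{2^{3N}}(n+1)^{3N(p+1)^2}=\exp\{O(\log^3n)\}.$$

Let $P_m$ be the empirical distribution of the good points. By the inequality of Vapnik and Chervonenkis (1971), the probability that $\sup_{\mathcal A_n}|P_m-P|>\delta_n$ is at most $8\exp\{O(\log^3n)-m\delta_n^2/32\}$. This is summable. Almost surely, for large $n$,

$$F_n(A)\ge(1-\epsilon)P(A)-\delta_n\qquad\text{for all }A\in\mathcal A_n .$$

Fix $\epsilon'\in(\epsilon,1/2)$ and $c\in(1-\epsilon',1-\epsilon)$. Approximating $g$ from below gives a component with finitely many values, shape $\Sigma$ and mass $1-\epsilon'$, bounded by $c$ times the density of $P$. It satisfies (13) for large $n$.

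The output of step 3 is then within $\log\kappa(\rho(\epsilon'))$ of $\Sigma$, so eventually it is not replaced by $I$. Letting $\epsilon'$ decrease to $\epsilon$ gives the bound for $V_n$. Lemma 1 gives the bound for the directions.

It remains to bound $q_n$. Pairs of good points form a limiting fraction $(1-\epsilon)^2>1/4$ of all pairs, so $q_n$ is bounded above by the strong law for U-statistics. The fraction of pairs within Euclidean distance $t$ is at most

$$\epsilon^2+2\sup_{\mathbf y}P(\|\mathbf x-\mathbf y\|\le t)+o(1).$$

This is below 1/4 for small $t$, so $q_n$ is bounded away from zero.

(c) By (b), $V_n\to\Sigma$. Hence $q_n^2$ converges to the lower quartile $K$ of $(\mathbf x-\mathbf x')^T\Sigma^{-1}(\mathbf x-\mathbf x')$, where $\mathbf x,\mathbf x'$ are independent with law $P$. This quartile is unique and positive, because that variable has a continuous law whose support is an interval.

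Part (a) exceeds $([n/2]-p)/n$ and needs no general position. It comes from the simple safeguard on the condition number. The substance of the improvement is the bias bound in (b), where that safeguard is eventually inactive.

## 6 Estimates for One Level or One Quantity

At moderate contamination, sharper bounds are available if the estimate may depend on the question asked.

**Theorem 5** *The following hold over all unimodal elliptical models, for every $p\ge2$.*

*(a) For each given $\epsilon<1/2$ there is a Fisher consistent functional, affine equivariant on the distributions (1), whose shape bias at that level is at most $\min\{\rho(\epsilon)^2,\rho(\epsilon)+4\}$.*

*(b) For each $i<j$ there is a functional that estimates $\sqrt{\lambda_i/\lambda_j}$ within the factor $\rho(\epsilon)$ for every $\epsilon<1/2$. No functional guarantees a smaller factor over all models.*

*(c) For each $k$ there is a subspace-valued functional whose direction bias is at most $2\beta(\rho(\epsilon),r_k)<\pi/2$ whenever $\epsilon<\epsilon^*(r_k)$. This is at most twice the minimax bias, and the BP is at least $\epsilon^*(r_k)$ for every $r_k>1$.*

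**Proof:** (a) Write $\rho=\rho(\epsilon)$. Use the three steps of Section 5, keeping only members of mass $1-\epsilon$ and replacing $\kappa(\rho)$ by $\min(\rho^2,\rho+4)$. Equivariance follows as before. It implies Fisher consistency, because the symmetries of $P$ fix no shape except $\Sigma$. We need only show that $\mathcal C$ is nonempty.

For a finite subfamily, take the midpoint of a pair at maximal distance, as in Lemma 6. A member is within $\log(\xi\eta)$ of it, where $\xi\le\eta\le\rho$ by Lemma 4(a). So it suffices to prove $\xi\eta\le\rho+4$.

With equal masses, (9) gives

$$\arctan\frac1\rho\le2\arctan\frac1\eta-\arctan\frac{\xi-1}{\xi+1}.$$

The right side is the argument of $X+iY$, where

$$X=(\eta^2-1)(\xi+1)+2\eta(\xi-1),\qquad Y=2\eta(\xi+1)-(\eta^2-1)(\xi-1).$$

Hence $Y>0$ and $\rho\ge X/Y$. Put $u=\xi\eta-\eta-4$. If $u\le0$, then $\xi\eta\le\eta+4\le\rho+4$. Otherwise $\eta^2-\eta\ge4+u$, so $\eta>2.56$, and

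$$\begin{aligned}
X-(\eta+u)Y&=2(\eta-1)^2-\frac4\eta+u\Big(\eta^2-\eta-7-\frac5\eta\Big)+u^2\Big(\eta-2-\frac1\eta\Big)\\
&\ge1.2(4+u)-1.6+u(u-5)+0.16u^2\\
&=3.2-3.8u+1.16u^2>0 .
\end{aligned}$$

Thus $\rho\ge\eta+u=\xi\eta-4$.

(b) For $f\in\mathcal F$, take the closed interval of radius $R_f$ around $\frac12\log\{\lambda_i(\Sigma_f)/\lambda_j(\Sigma_f)\}$. By (5) and Lemma 4(a), any two of these intervals meet. Hence they all meet. Estimate the logarithm by the midpoint of their intersection.

For the lower bound, start from a spectrum whose adjacent ratios exceed $\rho^4$. Multiply $\lambda_i$ by $\rho^2$ and divide $\lambda_j$ by $\rho^2$. The order is preserved, and the two models form a pair as in Lemma 2. Their values of $\sqrt{\lambda_i/\lambda_j}$ differ by the factor $\rho^2$.

(c) Keep the members of $\mathcal F$ with $\rho_f<r_k(\Sigma_f)$, and put $\beta_f=\beta(\rho_f,r_k(\Sigma_f))$. If there are none, choose any subspace.

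For two such members, Lemma 4(a) and (3) give a shape within $R_f$ of the first and within $R_{f'}$ of the second. By Lemma 1, their $k$th subspaces are at angle at most $\beta_f+\beta_{f'}$.

Choose a sequence of members along which $\beta_f$ tends to its infimum, and take a limit point of their $k$th subspaces. It is within $2\beta_f$ of $L_k(\Sigma_f)$ for every member kept. Under (1) with $\epsilon<\epsilon^*(r_k)$, the true component is one of them. The proof of Lemma 2(b) applies to subspace-valued functionals and gives the comparison with the minimax bias.

Part (c) gives a BP of at least 29.0% at $r=2$ and 46.6% at $r=10$, against the 23% and 40% quoted in the introduction. Its subspaces for different $k$ need not be nested.

Two questions remain open. We do not know whether the minimax shape bias equals $\rho(\epsilon)$ at every level; at smaller levels we have only placed it between $\rho$ and $\min(\rho^2,\rho+4)$. Also, Patak's estimate is easy to compute, whereas we have no efficient algorithm for ours.
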